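# THE GRADIENT METHOD UNDER POLYAK'S CONDITIONS: A PROOF BY NESTED BALLS

Claude

*Autonomous unpublished manuscript*

Consider a continuously differentiable functional $f(x)$ on a real Hilbert space $H$, with gradient $h(x)$. We seek a point at which $f$ takes the value $f^*=\inf f(x)$, without assuming that one exists. From an arbitrary $x^0$ the gradient method generates

$$x^{n+1}=x^n-\alpha_n h(x^n). \tag{1}$$

The main result of Polyak's paper [1] is its Theorem 4. It states that both the values $f(x^n)$ and the points $x^n$ converge geometrically, provided that for some $R,r>0$ and all $x,y\in H$

$$\|h(x+y)-h(x)\|\leqslant R\|y\|, \tag{A}$$

$$f^*>-\infty, \tag{B}$$

$$\|h(x)\|^2\geqslant 2r\varphi(x),\qquad \varphi(x)=f(x)-f^*, \tag{C}$$

and that the steps satisfy

$$\varepsilon_1\leqslant\alpha_n\leqslant\frac2R-\varepsilon_2,\qquad \varepsilon_1,\varepsilon_2>0. \tag{2}$$

The history of condition (C), including related work of Leżański, is given in [2]. The familiar short proof in [3] treats only the values, with $\alpha_n=1/R$, and assumes that a minimum point exists. A recent finite-dimensional exposition which includes the points is [4]. The exact rate for the values, for $r<R$ and constant steps in two ranges, is found by a longer argument in [5].

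The simplest proof of the whole theorem known to us is still that of [1], with its constants tidied. After estimating the values, it majorises the steps by a geometric progression, sums this progression, and passes to the limit in the resulting Cauchy estimate. Another way to control the points is to bound the steps by the decrease of $\sqrt\varphi$. This idea is due to Łojasiewicz [6] and was carried over to descent methods in [7]. The closest works to this note are [8] and [9], which use it under (C) to bound the length of the path, in finite dimensions and for a constant step not exceeding $1/R$.

We use $\sqrt\varphi$, suitably scaled, as the radius of a ball about the current point. A single inequality then shows that the balls shrink geometrically and that they are nested. This gives the whole theorem, for all steps (2), without summing any series. The simplification is modest and lies in the arrangement. The descent estimate is the classical one, the square root comes from [6]–[9], and the nesting is the device familiar from the theorems of Caristi [10] and Ekeland [11]. We have not found a proof resting on a new principle.

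*Theorem 1* (Theorem 4 of [1]). Under conditions (A), (B), (C) and (2), for any $x^0$ the sequence (1) converges to a minimum point $x^*$, and

$$\varphi(x^n)\leqslant q^n\varphi(x^0),\qquad \|x^n-x^*\|^2\leqslant c_0q^n, \tag{3}$$

where

$$q=\max\{0,\,1-Rr\varepsilon_1\varepsilon_2\}<1,\qquad c_0=\frac{8\varphi(x^0)}{rR^2\varepsilon_2^2}.$$

*Note.* The ratio $q$ is the one obtained in [1]. The constant $c_0$ does not depend on $\varepsilon_1$, whereas that of [1] grows like $\varepsilon_1^{-2}$ as $\varepsilon_1\to0$.

*Proof.* Write

$$\delta=\frac{R\varepsilon_2}{2},\qquad h_n=h(x^n),\qquad s_n=\|x^{n+1}-x^n\|,\qquad \rho_n=\frac1\delta\sqrt{\frac{2\varphi(x^n)}{r}},$$

and let $K_n$ be the closed ball with centre $x^n$ and radius $\rho_n$. Condition (C) reads $\|h_n\|\geqslant r\delta\rho_n$. Applying (A), (2) and (C) in turn, we get

$$\varphi(x^n)-\varphi(x^{n+1})=\int_0^{\alpha_n}\big(h(x^n-th_n),h_n\big)\,dt\geqslant\|h_n\|^2\int_0^{\alpha_n}(1-Rt)\,dt\geqslant\delta\|h_n\|s_n\geqslant r\delta^2\rho_ns_n,$$

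that is,

$$\rho_{n+1}^2\leqslant\rho_n^2-2\rho_ns_n. \tag{4}$$

The balls shrink: since $s_n\geqslant\varepsilon_1r\delta\rho_n$, the right side of (4) is at most $q\rho_n^2$.

The balls are nested: the right side of (4) is also at most $(\rho_n-s_n)^2$. Moreover $s_n\leqslant\rho_n/2$, by (4) if $\rho_n>0$, and because the gradient vanishes at a minimum point if $\rho_n=0$. Hence $s_n+\rho_{n+1}\leqslant\rho_n$, and so $K_{n+1}\subset K_n$.

Since $H$ is complete, nested closed balls whose radii tend to zero have a common point $x^*$, the limit of their centres. Thus

$$\|x^n-x^*\|^2\leqslant\rho_n^2\leqslant q^n\rho_0^2,$$

which contains both estimates (3). By continuity $f(x^*)=f^*$. ∎

The whole argument takes place inside $K_0$, so it also gives a local theorem. One more line reduces the radii by the factor $\lambda=(1+\sqrt q)/2$. We keep the notation of Theorem 1 and its proof, and $f^*$ is still the infimum over $H$.

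*Theorem 2.* Let (B) and (2) hold, and let (A) and (C) hold in the ball $S=\{x:\|x-x^0\|\leqslant d\}$, where $d>\lambda\rho_0$. Then the sequence (1) stays in $S$ and converges to a minimum point $x^*$, with

$$\varphi(x^n)\leqslant q^n\varphi(x^0),\qquad \|x^n-x^*\|\leqslant\lambda\rho_n\leqslant\lambda\rho_0\,q^{n/2}. \tag{5}$$

*Proof.* Let $K_n'$ be the closed ball with centre $x^n$ and radius $\lambda\rho_n$. Suppose that $K_n'$ lies in the interior of $S$, as it does for $n=0$. We show that $\rho_{n+1}\leqslant\sqrt q\,\rho_n$ and $K_{n+1}'\subset K_n'$. If $\rho_n=0$, then $x^{n+1}=x^n$ and both statements hold, so let $\rho_n>0$.

Take a point $y\in S$ on the segment $[x^n,x^{n+1}]$. The derivation of (4) did not use the lower bound on the step, so it applies to the step from $x^n$ to $y$. It gives $\|y-x^n\|\leqslant\rho_n/2\leqslant\lambda\rho_n$, so $y\in K_n'$. The segment therefore never meets the boundary of $S$, and lies in $S$.

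Thus (4) holds, and $\rho_{n+1}\leqslant\sqrt q\,\rho_n$ as before. Consequently

$$2\rho_ns_n\leqslant(\rho_n+\rho_{n+1})(\rho_n-\rho_{n+1})\leqslant2\lambda\rho_n(\rho_n-\rho_{n+1}).$$

This gives $s_n+\lambda\rho_{n+1}\leqslant\lambda\rho_n$ and completes the induction. The common point of the balls $K_n'$ is the required $x^*$. ∎

For a constant step $0<\alpha<2/R$ and $r\leqslant R$, take $\varepsilon_1=\alpha$ and $\varepsilon_2=2/R-\alpha$. Then $q=1-r\alpha(2-R\alpha)$ and

$$\lambda\rho_0=\frac{\alpha\sqrt{2r\varphi(x^0)}}{1-\sqrt q}.$$

This is $\sqrt{r/R}$ times the constant $C(\alpha)$ which serves as both radius and error bound in Theorem 5 of [1].

An example shows that (4) and (5) can hold with equality. Let $f(x)=\frac R2\|Px\|^2$, where $P$ is an orthogonal projection, so that we may take $r=R$. For a constant step, with $\varepsilon_1,\varepsilon_2$ as above,

$$Px^{n+1}=(1-R\alpha)Px^n,\qquad \rho_n=\frac{2\|Px^n\|}{2-R\alpha},\qquad s_n=R\alpha\|Px^n\|.$$

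Both sides of (4) equal $(1-R\alpha)^2\rho_n^2$. If also $\alpha\leqslant1/R$, then $\sqrt q=1-R\alpha$ and $\lambda\rho_n=\|Px^n\|=\|x^n-x^*\|$, so every inequality in (5) is an equality.

We end with the continuous method $dx/dt=-h(x)$, where the argument reduces to that of Łojasiewicz [6] and explains the choice of radius. Let (A), (B) and (C) hold in $H$. By (A) the solution exists for all $t\geqslant0$. Put $\rho(t)=\sqrt{2\varphi(x(t))/r}$, which corresponds to $\delta=1$. While $\rho>0$, condition (C) gives

$$\frac{d\rho}{dt}=-\frac{\|h(x)\|^2}{r\rho}\leqslant-\left\|\frac{dx}{dt}\right\|\leqslant-r\rho,$$

and if $\rho$ vanishes the solution is stationary. By the first inequality the closed balls with centre $x(t)$ and radius $\rho(t)$ are nested. By the second, $\rho(t)\leqslant\rho(0)e^{-rt}$. Their common point $x^*$ is therefore a minimum point, and

$$\varphi(x(t))\leqslant\varphi(x(0))\,e^{-2rt},\qquad\|x(t)-x^*\|\leqslant\rho(0)\,e^{-rt}.$$
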